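# Exact Thresholds for the Number of Distinct Policies in Mean Field Control with Environment States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field control gives all $N$ agents of a cooperative system the same policy, which loses $O(N^{-1/2})$ in Lipschitz models. We determine how much of this loss can be recovered with $K$ distinct policies in the model of Cui, Tahir, Sinzger and Koeppl. The worst-case rate changes only at two thresholds, which we compute exactly. Below the first, which is quadratic in the number of state-action pairs, no choice of policies improves on the order $N^{-1/2}$. At this threshold the loss drops to order $1/N$. It stays there until a second, exponentially large threshold, where it becomes zero. The thresholds are the same for every Hölder exponent in $(0,2]$, and our upper and lower bounds also match in the discount factor.

## I. INTRODUCTION

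Cooperative multi-agent reinforcement learning scales poorly, in part because each of the $N$ agents needs a policy. Mean field control (MFC) avoids this by sharing one policy among all agents. Cui et al. [1] justified this for agents with i.i.d. local states that jointly steer an environment state. They showed under a continuity assumption that any tuple of individual policies performs asymptotically like its average. The optimal mean field policy is therefore approximately optimal, although no rate is given.

Rates have since been obtained under Lipschitz assumptions. Mondal et al. [2] prove an $O(N^{-1/2})$ approximation for shared policies with a global state. Bayraktar and Kara [3] obtain the same order against asymmetric decentralized policies when the common state is hidden; see also [4], [5]. Gaps of order $1/N$ are known for centrally controlled weakly coupled systems under additional conditions [6]. These results leave open what can be achieved between one policy and $N$ policies.

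The closest work on the number of distinct rules concerns static problems. Hoeffding [7] showed that three distinct success probabilities suffice to maximize an expectation over Bernoulli sums with a given mean. Tsitsiklis [8] showed that $M(M-1)/2$ groups of sensors are asymptotically optimal for decentralized detection of $M$ hypotheses. Diakonikolas et al. [9] approximate a $k$-dimensional Poisson multinomial distribution within total variation $\epsilon$ using $O(k+\log(1/\epsilon))^k$ distinct summands.

In this work we find the worst-case rate for every number $K$ of policies. For $n$ agent states, $m$ actions and $S$ environment states, let

$$d_k=\sum_{j=1}^k\binom nj(m-1)^j,\qquad K_k=1+Sd_k. \tag{1}$$

In particular, $K_n=1+S(m^n-1)$. For models with Hölder exponent $\alpha\in(0,2]$, the rate is

$$\varepsilon_K(N)=\begin{cases}N^{-\alpha/2},&1\le K<K_2,\\ N^{-\alpha},&K_2\le K<K_n,\\ 0,&K\ge K_n.\end{cases} \tag{2}$$

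Our contributions are: (i) lower bounds of this order, valid for randomized, time-dependent policies and arbitrary group sizes; (ii) fixed models that attain these bounds for infinitely many $N$; and (iii) matching upper bounds with constants polynomial in $nm$ and no nondegeneracy assumption. The upper bounds in the first and last cases of (2) are standard. To our knowledge, the two thresholds and the middle case are new.

## II. SCHEDULING SCENARIO

The load balancing example of [1] shows what distinct policies can control. The state of a scheduler, drawn from a distribution $\mu$, is the set of queues it can reach. A deterministic decision rule is a routing table.

Let $x,x'$ be two states that both give access to queues 1 and 2. In one team, half of the schedulers route both states to queue 1, and the rest route both to queue 2. In another team, half route $x$ to queue 1 and $x'$ to queue 2, and the rest do the opposite. The teams have the same mean field. However, the counts of $(x,1)$ and $(x',1)$ have covariance $-N\mu(x)\mu(x')/2$ in the first team and zero in the second.

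The threshold $K_2$ counts the policies needed to control all such covariances. With three queues we have $n=7$ and $m=3$, so the two thresholds correspond to 99 and 2187 routing tables per buffer state. Our lower bounds concern the worst model on given spaces, rather than the particular packet drop objective.

## III. MEAN FIELD CONTROL WITH $K$ POLICIES

**Notation.** *We write $\mathcal P(\cdot)$ for probability measures, $\nu(f)$ for the integral of $f$, $\mathcal L(Z)$ for the law of $Z$, and $\mathbf 1_p$ for a unit vector. Gaussian laws $\mathcal N(b,\Sigma)$ may be degenerate.*

### A. Finite Agent Model

We use the model of [1]. The agent states $\mathcal X$, actions $\mathcal U$ and environment states $\mathcal X^0$ have cardinalities $n,m,S\ge2$. Put $D=nm$, and let $\mu\in\mathcal P(\mathcal X)$ have full support.

Let $\mathcal H$ be the set of decision rules $h:\mathcal X\to\mathcal P(\mathcal U)$. A policy is a sequence of maps $\pi_t:\mathcal X^0\to\mathcal H$. Under a profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$, we have $x_0^0\sim\mu^0$ and, with independent draws,

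$$x_t^i\sim\mu,\qquad u_t^i\sim\pi_t^i(x_t^0,x_t^i),\qquad x_{t+1}^0\sim P^0(\cdot\mid x_t^0,\mathbb G_t).$$

Here $\mathbb G_t=\frac1N\sum_i\mathbf 1_{(x_t^i,u_t^i)}$. For $\gamma\in(0,1)$, the objective is $J^N(\boldsymbol\pi)=\mathbb E\sum_{t\ge0}\gamma^tr(x_t^0,\mathbb G_t)$.

**Definition 1.** A *$K$-profile* contains at most $K$ distinct policies. The loss from this restriction is

$$\Delta_K^N=\sup_{\boldsymbol\pi}J^N(\boldsymbol\pi)-\sup_{K\text{-profiles }\boldsymbol\pi}J^N(\boldsymbol\pi).$$

For $0<\alpha\le1$, let $\mathcal F_\alpha$ consist of the functions on $\mathbb R^{\mathcal X\times\mathcal U}$ with $|f(z)-f(z')|\le\|z-z'\|_1^\alpha$. For $1<\alpha\le2$, require instead that $\|\nabla f(z)-\nabla f(z')\|_\infty\le\|z-z'\|_1^{\alpha-1}$.

This class is convex and invariant under translations and under $f\mapsto\sigma^\alpha f(\cdot/\sigma)$. For $f\in\mathcal F_\alpha$ and each $z$, there is an affine function $f_z$ with

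$$|f(z')-f_z(z')|\le\|z'-z\|_1^\alpha\quad\text{for all }z'. \tag{3}$$

**Assumption 1.** We have $|r|\le1$. For all $y\in\mathcal X^0$ and $V:\mathcal X^0\to[-1,1]$, the functions $r(y,\cdot)$ and $\sum_{y'}P^0(y'\mid y,\cdot)V(y')$ are restrictions of members of $\mathcal F_\alpha$.

For $\alpha=1$, this is the usual Lipschitz assumption. A *model* is a triple $(r,P^0,\mu^0)$ satisfying Assumption 1.

### B. One-Step Problem

For $\boldsymbol h\in\mathcal H^N$, let $\mathbb E_{\boldsymbol h}$ denote expectation over the resulting empirical distribution $\mathbb G$. Define the regret

$$\operatorname{Reg}(f,\boldsymbol h)=\max_{\boldsymbol h'\in\mathcal H^N}\mathbb E_{\boldsymbol h'}f(\mathbb G)-\mathbb E_{\boldsymbol h}f(\mathbb G).$$

For $|V|\le1/(1-\gamma)$, put $Q_y^V=r(y,\cdot)+\gamma\sum_{y'}P^0(y'\mid y,\cdot)V(y')$. Then $(1-\gamma)Q_y^V\in\mathcal F_\alpha$. Telescoping gives

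$$\mu^0(V)-J^N(\boldsymbol\pi)=\sum_{t,y}\gamma^t\,\mathbb P(x_t^0=y)\left[V(y)-\mathbb E_{\boldsymbol\pi_t(y)}Q_y^V\right]. \tag{4}$$

Let $V^*$ solve the Bellman equation $V^*(y)=\max_{\boldsymbol h}\mathbb E_{\boldsymbol h}Q_y^{V^*}$. For this choice, the brackets in (4) are nonnegative and vanish for a greedy profile. Hence

$$\sup J^N-J^N(\boldsymbol\pi)=\sum_{t,y}\gamma^t\,\mathbb P(x_t^0=y)\operatorname{Reg}(Q_y^{V^*},\boldsymbol\pi_t(y)). \tag{5}$$

Let $\mathcal A\subset\mathcal H$ be the $m^n$ deterministic rules. Since $\mathbb E_{\boldsymbol h}f$ is affine in each $h^i(x,\cdot)$, its maximum is attained in $\mathcal A^N$. There it depends only on the *counts* $w_a=|\{i:h^i=a\}|$.

### C. Moments and Rounding

Fix an action $0$, and also write $0$ for the rule that always chooses it. Let $I=\mathcal X\times(\mathcal U\setminus\{0\})$. For $p=(x,u)$, write $\mu_p=\mu(x)$ and $h(p)=h(x,u)$.

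Let $\mathcal T_k$ consist of the nonempty sets of at most $k$ elements of $I$ with distinct states, so that $|\mathcal T_k|=d_k$. Define

$$h_\tau=\prod_{p\in\tau}h(p),\qquad M_\tau(\boldsymbol h)=\sum_ih^i_\tau,\qquad M_\tau(w)=\sum_aw_aa_\tau .$$

The constant function and the monomials $a\mapsto a_\tau$, $\tau\in\mathcal T_n$, form a tensor product basis of $\mathbb R^{\mathcal A}$. The monomials vanish at the rule $0$, so their sums $M_\tau(w)$ determine the *reduced counts* $(w_a)_{a\ne0}$.

We measure randomization by $\rho(h)=\sum_{p\in I}h(p)(1-h(p))$ and $\rho(\boldsymbol h)=\sum_i\rho(h^i)$. Let $\hat h\in\mathcal A$ choose a most likely action of $h$ in each state, with fixed tie-breaking. Every $\omega\in\mathcal P(\mathcal U)$ satisfies

$$1-\max_u\omega_u\le\sum_u\omega_u(1-\omega_u)\le2\sum_{u\ne0}\omega_u(1-\omega_u).$$

Summing over agents and states, and coupling the actions for the second bound, gives

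$$|M_\tau(\boldsymbol h)-M_\tau(\hat{\boldsymbol h})|\le2\rho(\boldsymbol h),\qquad |\mathbb E_{\boldsymbol h}\psi-\mathbb E_{\hat{\boldsymbol h}}\psi|\le4\|\psi\|_\infty\rho(\boldsymbol h). \tag{6}$$

## IV. LOWER BOUNDS

We first choose target populations that too few policies cannot reproduce. We then construct functions of $\mathbb G$ that penalize every deviation from these targets. This is the main difficulty, since $\mathbb G$ records only one action of each agent and does not show which rules are in use.

**Lemma 1.**

(i) *There are $\delta>0$ and $\nu^y\in\mathcal P(\mathcal A)$, $y\in\mathcal X^0$, with the following property. For every $N$, every $t$ and every $K$-profile with $K<K_2$, there is a $y$ such that $\boldsymbol h=\boldsymbol\pi_t(y)$ and $\nu=\nu^y$ satisfy*

$$\max_{\tau\in\mathcal T_2}\left|M_\tau(\hat{\boldsymbol h})/N-\nu(h_\tau)\right|\ge\delta. \tag{7}$$

(ii) *There are $w^y\in\mathbb N_0^{\mathcal A\setminus\{0\}}$ with the following property. For every $N>\sum_{y,a}w_a^y$, every $t$ and every $K$-profile with $K<K_n$, there is a $y$ such that the rounding of $\boldsymbol\pi_t(y)$ has reduced counts different from $w^y$.*

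*Proof.* (i) Stack the normalized moments of the rounded profiles over all $y$. The result is a convex combination of at most $K\le Sd_2$ points of $\{0,1\}^{Sd_2}$. All such combinations form a compact set of Lebesgue measure zero. By the basis property, the vectors $(\nu^y(h_\tau))_{y,\tau}$ fill a polytope with nonempty interior. Choose one outside the compact set, and let $\delta$ be its distance from that set in the maximum norm.

(ii) Finitely many proper subspaces cannot cover $\mathbb N_0^{Sd_n}$. Choose $(w_a^y)$ outside every subspace spanned by fewer than $Sd_n$ zero-one vectors. Suppose a rounded $K$-profile had these counts for all $y$. As $N>\sum w_a^y$, some agent would use the rule $0$ in every environment state. Its group contributes nothing to the reduced counts. Thus $(w_a^y)$ would lie in the span of at most $K-1<Sd_n$ zero-one vectors, a contradiction. ∎

The next lemma detects (7) at the scale of Gaussian fluctuations.

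**Lemma 2.** *Let $\nu\in\mathcal P(\mathcal A)$, $\delta>0$ and $g=(\mu_p\nu(h(p)))_{p\in I}$. There is $\varphi\in C_c^\infty(\mathbb R^I)$ such that, for all large $N$, the function $F(G)=\varphi(\sqrt N(G|_I-g))$ has $\operatorname{Reg}(F,\boldsymbol h)\ge1$ for every $\boldsymbol h$ satisfying (7).*

*Proof.* If $\lambda\in\mathcal P(\mathcal H)$ is the empirical distribution of the rules, then $Z=\sqrt N(\mathbb G|_I-g)$ has covariance

$$\Sigma(\lambda)_{pq}=\mathbb 1_{\{p=q\}}\mu_p\lambda(h(p))-\mu_p\mu_q\lambda(h(p)h(q)).$$

Let $\Sigma^*=\Sigma(\nu)$. With sums over $\{p,q\}$ running through the two-element sets in $\mathcal T_2$, define

$$\Psi(z)=D\|z\|_2^2+\sum_{\{p,q\}}(z_pz_q-2\Sigma_{pq}^*)^2,\qquad \Psi^*=\mathcal N(0,\Sigma^*)(\Psi).$$

Let $\Lambda$ be the compact set of $\lambda\in\mathcal P(\mathcal H)$ with $\lambda(h(p))=\nu(h(p))$ for all $p$ and

$$\max_{\tau\in\mathcal T_2}|\lambda(h_\tau)-\nu(h_\tau)|+2\lambda(\rho)\ge\delta .$$

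Fix $\lambda\in\Lambda$ and write $\Sigma=\Sigma(\lambda)$. Since $\nu$ is supported on deterministic rules,

$$\Sigma_{pp}-\Sigma_{pp}^*=\mu_p^2\,\lambda\big(h(p)(1-h(p))\big)\ge0.$$

For $W\sim\mathcal N(b,\Sigma)$ we have $\operatorname{Var}(W_pW_q)\ge\Sigma_{pp}\Sigma_{qq}+\Sigma_{pq}^2$. For the pairs in the sum, $\Sigma_{pq}$ and $\Sigma^*_{pq}$ lie in $[-1/4,0]$. Therefore

$$\begin{aligned}\mathbb E(W_pW_q-2\Sigma^*_{pq})^2&=\operatorname{Var}(W_pW_q)+(b_pb_q+\Sigma_{pq}-2\Sigma^*_{pq})^2\\&\ge\Sigma^*_{pp}\Sigma^*_{qq}+2(\Sigma^*_{pq})^2+2(\Sigma_{pq}-\Sigma^*_{pq})^2-|b_pb_q|,\end{aligned}$$

with equality at $(b,\Sigma)=(0,\Sigma^*)$. As $\sum|b_pb_q|\le D\|b\|_2^2$, we get

$$\mathbb E\Psi(W)-\Psi^*\ge D\operatorname{tr}(\Sigma-\Sigma^*)+2\sum_{\{p,q\}}(\Sigma_{pq}-\Sigma^*_{pq})^2 .$$

The right side is continuous and positive on $\Lambda$, so it is at least $3\eta$ for some $\eta>0$.

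We now truncate. Choose a smooth $\Psi_R$, constant outside a compact set, with $\min(\Psi,R)\le\Psi_R\le\Psi$. For sufficiently large $R\ge2(\Psi^*+2\eta)$,

$$\mathcal N(b,\Sigma(\lambda))(\Psi_R)\ge\Psi^*+2\eta\qquad\text{for all }b\text{ and all }\lambda\in\Lambda. \tag{8}$$

Indeed, for $b$ outside a ball independent of $R$, we have $\Psi(W)\ge2(\Psi^*+2\eta)$ with probability at least $1/2$. For $b$ inside this ball, $\Psi-\Psi_R\le\Psi^2/R$ has uniformly small expectation.

Consider any sequence of profiles satisfying (7) with $N\to\infty$. Along a subsequence, the empirical distributions of the rules converge to some $\lambda$, and $\mathbb EZ$ tends either to a vector $b$ or to infinity. In the first case, $\lambda\in\Lambda$ by (6), and the Lindeberg central limit theorem gives $Z\Rightarrow\mathcal N(b,\Sigma(\lambda))$, so (8) applies. In the second case, $Z$ leaves every compact set in probability. In both cases, $\liminf\mathbb E\Psi_R(Z)\ge\Psi^*+2\eta$.

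In contrast, deterministic profiles with counts $N\nu(a)+O(1)$ have $\lim\mathbb E\Psi_R(Z)\le\Psi^*$. Take $\varphi=-\Psi_R/\eta$ plus the constant that makes it compactly supported. ∎

At the scale of single agents, we can detect the counts exactly.

**Lemma 3.** *Let $w^*\in\mathbb N_0^{\mathcal A\setminus\{0\}}$. There is $\varphi\in C_c^\infty(\mathbb R^I)$ such that, for all $N\ge\sum_aw_a^*$, the function $F(G)=\varphi(NG|_I)$ has $\operatorname{Reg}(F,\boldsymbol h)\ge1$ whenever the reduced counts of $\hat{\boldsymbol h}$ differ from $w^*$.*

*Proof.* Let $Y=N\mathbb G|_I$. Its law $\mathcal L_w$ under a deterministic profile depends only on the reduced counts $w$. Let $\mathcal W$ be the finite set of reduced counts with $M_p(w)=M_p(w^*)$ for all $p\in I$.

We first show that $\mathcal L_{w^*}$ is not a mixture of the laws $\mathcal L_w$ with $w\in\mathcal W\setminus\{w^*\}$. Suppose $\mathcal L_{w^*}=\mathbb E\mathcal L_w$ for a random $w\in\mathcal W$. We prove $M_\tau(w)=M_\tau(w^*)$ almost surely by induction on $k=|\tau|$. The case $k=1$ holds by definition.

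For $k\ge2$, put $T=M_\tau(w)-M_\tau(w^*)$. For nonempty $B\subseteq\tau$, let $c_B(w)$ count the agents whose rule $a$ has $\{p\in\tau:a(p)=1\}=B$. Inclusion-exclusion and the induction hypothesis give

$$c_B(w)=c_B(w^*)+(-1)^{k-|B|}T.$$

By independence of the agents, for $s>0$,

$$\mathcal L_w\Big(\prod_{p\in\tau}(1+s/\mu_p)^{Y_p}\Big)=\prod_B(1+|B|s)^{c_B(w)}.$$

Averaging over $w$ and dividing by the value at $w^*$ yields

$$\mathbb E\,\theta(s)^T=1,\qquad \theta(s)=\prod_{j=1}^k(1+js)^{(-1)^{k-j}\binom kj}.$$

The rational function $\theta$ is positive for $s>0$ and vanishes at $-1/k$, so it is nonconstant. Thus $\mathbb Ee^{uT}=1$ for all $u$ in an interval. Differentiating twice gives $T=0$ almost surely. This completes the induction and shows $w=w^*$.

By finite-dimensional separation, there is a finitely supported $\psi:\mathbb N_0^I\to\mathbb R$ with

$$\psi^*:=\mathcal L_{w^*}(\psi)\ge\mathcal L_w(\psi)+1\qquad\text{for }w\in\mathcal W\setminus\{w^*\}.$$

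To handle all other profiles, define

$$\Psi(z)=\sum_{p\in I}\mu_p^{-2}\left[(z_p-\mu_pM_p(w^*))^2-(1-\mu_p)z_p\right].$$

Each $Y_p$ is a sum of independent Bernoulli variables with means $\mu_ph^i(p)$. Consequently,

$$\kappa(\boldsymbol h):=\mathbb E_{\boldsymbol h}\Psi(Y)=\sum_p(M_p(\boldsymbol h)-M_p(w^*))^2+\rho(\boldsymbol h).$$

Choose $\kappa_0>0$ with $\sqrt{\kappa_0}+2\kappa_0<1$ and $4\|\psi\|_\infty\kappa_0\le1/2$. Put $L=(2\|\psi\|_\infty+1)/\kappa_0$. Every $\boldsymbol h$ in the statement satisfies

$$\mathbb E_{\boldsymbol h}\psi(Y)-L\min(\kappa(\boldsymbol h),1)\le\psi^*-1/2. \tag{9}$$

For $\kappa(\boldsymbol h)>\kappa_0$, this follows from the choice of $L$. Otherwise, (6) and integrality put the reduced counts of $\hat{\boldsymbol h}$ in $\mathcal W\setminus\{w^*\}$, and the second bound in (6) gives (9).

Next, for sufficiently large $R$, uniformly in $N$ and $\boldsymbol h$,

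$$\mathbb E_{\boldsymbol h}\min(\Psi(Y),R)\ge\min(\kappa(\boldsymbol h),1)-\frac1{4L}. \tag{10}$$

To see this, choose $\Psi_0\ge0$ with $\Psi\ge-\Psi_0$, and take $R\ge\Psi_0+2$. The variable $\|Y\|_1$ is also a sum of independent Bernoulli variables. If its mean exceeds a suitable constant, Chebyshev's inequality gives $\Psi(Y)\ge\Psi_0+2$ with probability at least $1/2$. The left side of (10) is then at least 1. Otherwise, $\mathbb E\Psi(Y)^2$ is bounded by a constant, and $\Psi-\min(\Psi,R)\le\Psi^2/R$ proves (10).

Set $\varphi=4(\psi-L\min(\Psi,R))$ on $\mathbb N_0^I$. By (9) and (10), $\mathbb E_{\boldsymbol h}\varphi\le4\psi^*-1$. The target has $\kappa=0$, so it achieves at least $4\psi^*$. Finally, $\varphi$ is constant outside a finite set. Subtract this constant and extend to $\mathbb R^I$ by smooth bumps. ∎

The environment state amplifies these one-step regrets.

**Lemma 4.** *Let $\gamma\in[1/2,1)$, and let $f^y\in\mathcal F_\alpha$ satisfy $|f^y|\le1-\gamma$ for each $y$. There is a model in which, for all $N$ and $\boldsymbol\pi$,*

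$$\sup J^N-J^N(\boldsymbol\pi)\ge\frac1{64S(1-\gamma)}\sum_t\gamma^t\max_y\operatorname{Reg}(f^y,\boldsymbol\pi_t(y)).$$

*Proof.* Put $\beta=1-\gamma$. Split $\mathcal X^0$ into two nonempty classes, a good class with reward 1 and a bad class with reward 0. The next state is good with probability $1-\beta+f^y(G)/2$ from a good state $y$, and with probability $\beta+f^y(G)/2$ from a bad one. Initially, each class has probability $1/2$. The state is always drawn uniformly within its class. Assumption 1 holds, and all switching probabilities lie in $[\beta/2,3\beta/2]$.

If a class has probability $q\ge1/4$, its next probability is at least $q(1-2\beta)+\beta/2\ge1/4$. Hence $\mathbb P(x_t^0=y)\ge1/(4S)$ for all $t$ and $y$.

Let $v$ be the average of $V^*$ over the good class minus its average over the bad class. Averaging the Bellman equation gives $v=1+\gamma(1-s)v$, where $s\in[\beta,3\beta]$ is the sum of the two average switching probabilities. Thus $v\ge1/(4\beta)$. Up to an additive constant, $Q_y^{V^*}=(\gamma v/2)f^y$, and $\gamma v/2\ge1/(16\beta)$. Now apply (5). ∎

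Below, $c>0$ and $N_0$ depend only on $n,m,S,\mu,\alpha$.

**Theorem 1.** *For every $\gamma\in[1/2,1)$, $K<K_n$ and $N\ge N_0$, there is a model with*

$$\Delta_K^N\ge c\min\left\{\frac1{1-\gamma},\frac{\varepsilon_K(N)}{(1-\gamma)^2}\right\}.$$

*Proof.* Let $\sigma_N=N^{-1/2}$ if $K<K_2$, and $\sigma_N=1/N$ otherwise. Then $\varepsilon_K(N)=\sigma_N^\alpha$. Combine Lemma 1 with Lemma 2 or Lemma 3, respectively. We obtain $g^y\in\mathbb R^I$ and $\varphi^y\in C_c^\infty$, independent of $N$, such that

$$\max_y\operatorname{Reg}(F_N^y,\boldsymbol\pi_t(y))\ge1,\qquad F_N^y(G)=\varphi^y\big((G|_I-g^y)/\sigma_N\big), \tag{11}$$

for all $N\ge N_0$, all $t$ and all $K$-profiles. For a small constant $c'>0$, the functions $f^y=c'\min(\sigma_N^\alpha,1-\gamma)F_N^y$ satisfy the hypotheses of Lemma 4, which gives the claim. ∎

This model depends on $N$. We can remove the dependence because the fluctuations of the agent states indicate the order of $N$, and no policy can influence them.

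**Theorem 2.** *For every $\gamma\in[1/2,1)$ and $K<K_n$, there is a single model with $\Delta_K^N\ge c\,\varepsilon_K(N)/(1-\gamma)^2$ for infinitely many $N$.*

*Proof.* Keep the notation of (11), and let $B\ge1$ bound all $|\varphi^y|$. Fix $x\in\mathcal X$ and put $\xi(G)=\sum_uG(x,u)-\mu(x)$. Under every profile, $N\xi(\mathbb G)$ is the same centered binomial variable.

Choose $b>1$ such that the event $1/b\le\sqrt N|\xi|\le b$ has probability at least $1-1/(16B)$ for all large $N$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $1/b\le|z|\le b$, and supported in $1/(2b)\le|z|\le2b$. For an integer $L>16b^4$ and $N_j=L^j$, define

$$f^y=c'\sum_{j\ge j_0}\sigma_{N_j}^\alpha\,\chi\big(\sqrt{N_j}\,\xi\big)\,F_{N_j}^y .$$

Since $\sigma_N\le N^{-1/2}$, all summands belong to one fixed multiple of $\mathcal F_\alpha$. Their supports are disjoint, so comparing two points involves at most two summands. For $\alpha>1$, the series of gradients converges uniformly. Thus $f^y\in\mathcal F_\alpha$ for small $c'$. Choose $j_0$ so that $|f^y|\le1-\gamma$.

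Let $N=N_j$ be large. On the event above, $f^y/(c'\sigma_N^\alpha)=F_N^y$. Off this event, $F_N^y$ and the summands of index at least $j$ contribute at most $2B$ to the difference. The summand of index $j-l$ contributes at most $BL^{2l}$. By Hoeffding's inequality, its support has probability at most $2e^{-L^l/(2b^2)}$. Hence, for every $\boldsymbol h$,

$$\mathbb E_{\boldsymbol h}\left|\frac{f^y}{c'\sigma_N^\alpha}-F_N^y\right|\le\frac18+2B\sum_{l\ge1}L^{2l}e^{-L^l/(2b^2)}\le\frac14,$$

provided $L$ is large enough. By (11), every $K$-profile has $\max_y\operatorname{Reg}(f^y,\boldsymbol\pi_t(y))\ge c'\sigma_N^\alpha/2$ for all $t$. Lemma 4 finishes the proof. ∎

## V. APPROXIMATE OPTIMALITY

We now show that the lower bounds are sharp. In this section, $\lesssim$ hides a factor $CD^C$ with an absolute constant $C$.

Let $\mathcal E$ consist of the pairs $e=\{p,q\}\subset\mathcal X\times\mathcal U$ with distinct states. Fix an orientation of each pair, and put $v_e=\mathbf 1_p-\mathbf 1_q$ and $\mu_e=\mu_p\mu_q$. A rule $a\in\mathcal A$ *covers* $e$ if $a(p)=a(q)=1$. If $a$ chooses action $a[x]$ in state $x$, an agent using it has centered contribution

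$$\eta_a=\sum_{x'}\mu(x')\big(\mathbf 1_{(x,a[x])}-\mathbf 1_{(x',a[x'])}\big),\qquad x\sim\mu.$$

This has the same covariance as $\zeta_a=\sum_{e\text{ covered by }a}\sqrt{\mu_e}\,\Gamma_ev_e$, where $\Gamma$ is a standard Gaussian vector.

For $w\in\mathbb N_0^{\mathcal A}$, let $Y_w$ be the vector of state-action counts, and let $Z_w$ be Gaussian with the same mean and covariance. Both parameters are linear in $w$, which defines $Z_w$ for all real $w\ge0$. The law of $Z_w$ depends only on $\sum_aw_a$ and $(M_\tau(w))_{\tau\in\mathcal T_2}$.

Let $U=\sum_{e\in\mathcal E}\sum_{j=1}^4U_{e,j}v_e$, with independent $U_{e,j}$ uniform on $[-1/2,1/2]$. Call $g$ *regular* if $g=\mathbb Eg_1(\cdot+U)$ for a smooth $g_1$ whose second partial derivatives are bounded by 1.

We need a Gaussian approximation that is uniform in $w$. The Wasserstein bound of [10] has a factor $\log N$, while the total variation bounds of [9], [11] depend on the least nontrivial eigenvalue of the covariance. The following expansion avoids both. Its proof combines Lindeberg replacement with the standard technique of bounding iterated differences on independent blocks, see e.g. [12].

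**Lemma 5.** *Let $g$ be regular and $w\in\mathbb N_0^{\mathcal A}$. Put $\ell_a=\frac16\mathbb E\nabla^3g(Z_w)[\eta_a,\eta_a,\eta_a]$, with $\eta_a$ independent of $Z_w$. Then $|\ell_a|\lesssim1$ and*

$$\Big|\mathbb Eg(Y_w)-\mathbb Eg(Z_w)-\sum_aw_a\ell_a\Big|\lesssim1.$$

*Proof.* Give each agent $i$ independent variables $\eta_i,\zeta_i$ as above. A *hybrid* is $\mathbb EY_w$ plus one of $\eta_i,\zeta_i$ for each agent, with at most two agents omitted. Let $n_e$ count the agents covering $e$, and put $\theta_e=\min\{1,(\mu_en_e)^{-1/2}\}$.

Let $\mathsf D_e$ map a signed measure to the difference of its translates by $\pm v_e/2$, and let $\|\cdot\|$ be the total variation norm. We claim that every hybrid $H$ satisfies

$$\|\mathsf D_{e_1}\cdots\mathsf D_{e_k}\mathcal L(H)\|\le C\theta_{e_1}\cdots\theta_{e_k}\qquad(k\le4). \tag{12}$$

Each $\mathsf D_e$ has norm at most 2, so we may discard the factors with $n_e<32$. Process the others in increasing order of $n_e$. Assign to each a block of $l=\lceil n_e/32\rceil$ unused agents of $H$ that cover $e$ and are either all Gaussian or all discrete. This is possible because at least $n_e-2-3n_e/16\ge3n_e/4$ covering agents remain available. The norm is submultiplicative under convolution, so it suffices to bound $\mathsf D_e$ applied to the law of its block sum by $C(\mu_el)^{-1/2}$.

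A Gaussian block has an independent summand $\mathcal N(0,\mu_el)\,v_e$, which gives the bound. In a discrete block, generate each agent's state-action pair as a mixture that is uniform on $e$ with probability $2\mu_e$. Condition on the set of agents using this component, whose size is $R\sim\operatorname{Bin}(l,2\mu_e)$, and on the outcomes of the others. The block sum is then a translate of $\operatorname{Bin}(R,1/2)\,v_e$. Its difference has norm at most $2/\sqrt{R+1}$. Since $\mathbb E(R+1)^{-1}\le1/(2\mu_el)$, this proves (12).

Differentiating $g$ along $v_e$ turns one uniform average into a difference. This shows $|\ell_a|\lesssim1$. It also allows us to apply (12) to derivatives. Put $\|v\|_*=\inf\{\sum_e|c_e|\theta_e:v=\sum_ec_ev_e\}$. By multilinearity, for all $z$ and $k\le4$,

$$\big|\mathbb E\nabla^{2+k}g(z+H)[u,u',v_1,\dots,v_k]\big|\lesssim\|u\|_1\|u'\|_1\prod_{j=1}^k\|v_j\|_* . \tag{13}$$

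Let $s_i^2=\sum_{e\text{ covered by }i}\mu_e\theta_e^2$. Then

$$\sum_is_i^2=\sum_en_e\mu_e\theta_e^2\le D^2. \tag{14}$$

We have $\|\eta_i\|_1\le2$ and $\|\eta_i\|_*\le1$, and Jensen's inequality gives $\mathbb E\|\eta_i\|_*^2\le2s_i^2$. By Cauchy-Schwarz, $\|\zeta_i\|_*\le s_i\|\Gamma\|_2$ and $\|\zeta_i\|_1\le2\|\Gamma\|_2$. Thus

$$\mathbb E\big[\|\xi\|_1^j\|\xi\|_*^2\big]\lesssim s_i^2\qquad\text{for }\xi\in\{\eta_i,\zeta_i\},\ j\in\{1,2\}. \tag{15}$$

Let $H_i=\mathbb EY_w+\sum_{j<i}\eta_j+\sum_{j>i}\zeta_j$. Expand $g$ to third order around $H_i$, with integral remainder. The first two moments of $\eta_i$ and $\zeta_i$ agree, and the third moments of $\zeta_i$ vanish. By (13) with $k=2$ and (15),

$$\Big|\mathbb Eg(H_i+\eta_i)-\mathbb Eg(H_i+\zeta_i)-\tfrac16\mathbb E\nabla^3g(H_i)[\eta_i,\eta_i,\eta_i]\Big|\lesssim s_i^2 .$$

It remains to replace $H_i$ by $Z_w$ in the last term. Condition on $\eta_i$, and replace $\eta_j$ by $\zeta_j$ for one $j<i$ at a time. The terms up to second order cancel. The remainders involve $\nabla^6g[\eta_i,\xi,\eta_i,\eta_i,\xi,\xi]$ with $\xi\in\{\eta_j,\zeta_j\}$, evaluated at translates of a hybrid omitting $i$ and $j$. By (13) with $k=4$ and (15), each replacement costs $\lesssim s_i^2s_j^2$.

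Finally, add the missing $\zeta_i$. The first-order term has mean zero. The remainder involves $\nabla^5g[\zeta_i,\zeta_i,\eta_i,\eta_i,\eta_i]$ and costs $\lesssim s_i^2$. Summing over $i$, the total error is $\lesssim\sum_is_i^2+(\sum_is_i^2)^2\lesssim1$ by (14). ∎

Once the mean and covariance are fixed, this expansion is linear in $w$. We can therefore use a vertex of a linear program, in the spirit of [8].

**Lemma 6.** *For every $f\in\mathcal F_\alpha$ and $N$, some $\boldsymbol h\in\mathcal A^N$ with at most $d_2+1$ distinct rules has $\operatorname{Reg}(f,\boldsymbol h)\lesssim N^{-\alpha}$.*

*Proof.* Put $g_0=N^\alpha f(\cdot/N)\in\mathcal F_\alpha$. Let $g_1=\mathbb Eg_0(\cdot+W)$ for a standard Gaussian $W$, and let $g=\mathbb Eg_1(\cdot+U)$. By (3), $\|g-g_0\|_\infty\lesssim1$. Moreover,

$$\partial_p\partial_qg_1(z)=\mathbb E\big[g_0(z+W)(W_pW_q-\mathbb 1_{\{p=q\}})\big].$$

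Subtracting an affine function from $g_0$ does not change this expression, so (3) bounds it by $\lesssim1$. Thus $g$ is regular up to a factor $\lesssim1$.

Let $w^*$ be optimal counts for $f$, and define $\ell_a$ from $g$ and $Z_{w^*}$. Maximize $\sum_aw_a\ell_a$ over the polytope

$$w\ge0,\qquad\sum_aw_a=N,\qquad M_\tau(w)=M_\tau(w^*)\quad(\tau\in\mathcal T_2).$$

An optimal vertex $w$ has at most $d_2+1$ nonzero entries, and $Z_w$ has the law of $Z_{w^*}$.

Write $w=\lfloor w\rfloor+w'$. Then $k=\sum_aw'_a$ is an integer with $k\le d_2\le D^2$. Apply Lemma 5 to $g$ with counts $w^*$, and to $\mathbb Eg(\cdot+Z_{w'})$ with counts $\lfloor w\rfloor$. The two applications have the same Gaussian term and the same coefficients $\ell_a$. Since $\sum w_a\ell_a\ge\sum w_a^*\ell_a$ and $|\sum w_a'\ell_a|\lesssim1$, we obtain

$$\mathbb Eg(Y_{w^*})-\mathbb Eg(Y_{\lfloor w\rfloor}+Z_{w'})\lesssim1,$$

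where the two summands are independent.

If $k>0$, let each of the remaining $k$ agents independently draw rule $a$ with probability $w'_a/k$. Their count vector has the same mean as $Z_{w'}$, and both have second moments $\lesssim1$. By the Hessian bound, substituting it for $Z_{w'}$ costs $\lesssim1$. Some realization of these rules does at least as well as the average, and it uses only rules in the support of $w$. Replace $g$ by $g_0$ and divide by $N^\alpha$. ∎

**Theorem 3.** *Every model satisfies $\Delta_K^N\lesssim\varepsilon_K(N)/(1-\gamma)^2$ for all $K$, $N$ and $\gamma$. For $K<K_2$, an optimal mean field policy attains this bound.*

*Proof.* For $K<K_2$, let $V$ be the optimal mean field value. By [1, Sec. V], $V(y)=\max_hQ_y^V(\mu\otimes h)$, where $(\mu\otimes h)(p)=\mu_ph(p)$. The mean of $\mathbb G$ always has this form. By (3) and the variance bound $\mathbb E\|\mathbb G-\mathbb E\mathbb G\|_1^2\le D^2/(4N)$ of [1, Lemma 1],

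$$\big|\mathbb E_{\boldsymbol h}Q_y^V(\mathbb G)-Q_y^V(\mathbb E_{\boldsymbol h}\mathbb G)\big|\le\epsilon:=\frac{(D^2/(4N))^{\alpha/2}}{1-\gamma}.$$

The brackets in (4) are therefore at least $-\epsilon$ for every profile, and at most $\epsilon$ for the greedy mean field policy. Its loss is at most $2\epsilon/(1-\gamma)$.

For $K_2\le K<K_n$, apply Lemma 6 to each $(1-\gamma)Q_y^{V^*}$. In each environment state, assign the resulting rules to consecutive blocks of agents. There are at most $Sd_2$ block boundaries in total, so this defines a stationary $K_2$-profile. Equation (5) gives the bound.

For $K\ge K_n$, use the same block construction with exact deterministic maximizers. Each has at most $m^n=d_n+1$ rules, and all regrets vanish. ∎

**Corollary 1.** *For all $K\ge1$, $\gamma\in[1/2,1)$ and $N\ge N_0$,*

$$\sup_{\text{models}}\Delta_K^N\asymp\min\left\{\frac1{1-\gamma},\frac{\varepsilon_K(N)}{(1-\gamma)^2}\right\},$$

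*with constants independent of $K$, $N$ and $\gamma$.*

*Proof.* Combine Theorems 1 and 3 with the trivial bound $\Delta_K^N\le2/(1-\gamma)$. ∎

## VI. CONCLUSION

We have determined the worst-case rate of policy sharing in the model of [1] for every number of policies. In Lipschitz models, $K_2-1$ optimally chosen policies have the same $N^{-1/2}$ rate as a single mean field policy. One more policy gives $1/N$, and the rate does not improve again before exact optimality at $K_n$.

Several questions remain open. Our lower bound constants come from compactness and separation arguments, so their dependence on the dimensions is not explicit. We have also not treated smoothness beyond $\alpha=2$, nontrivial agent state dynamics, or policies that observe the empirical state distribution.
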